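# THE EXACT DEGREE OF ILL POSEDNESS OF PLANAR ELLIPTIC INVERSE SOURCE PROBLEMS, BEFORE AND AFTER DISCRETIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a source, supported in an interior region $D$ of a planar Lipschitz domain $\Omega$, from observations on all of $\partial\Omega$. The state equation is a coercive reaction–diffusion equation with a bounded measurable, symmetric, uniformly elliptic conductivity. We prove that the singular values of the forward map satisfy $\sigma_n=\exp(-\pi n/\operatorname{cap}+o(n))$, where $\operatorname{cap}$ is the capacity of the condenser $(D,\Omega)$ in the conformal structure of the conductivity. Thus all scalar conductivities give the same rate, whatever their roughness or contrast. For Lipschitz conductivities, linear finite elements on quasi-uniform meshes obey the same law for $n\le h^{-\theta}$, for every $\theta<1$. No exponent larger than one is possible. Consequently, the Tikhonov regularized optimality system has $(\operatorname{cap}/2\pi+o(1))\ln(\alpha^{-1})$ isolated eigenvalues. In the discrete setting just described, this count holds for $\alpha\ge\exp(-h^{-\theta})$.

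**Key words.** inverse problems, KKT systems, Kolmogorov widths, condenser capacity, finite elements, MINRES

**AMS subject classifications.** 65N21, 65N30, 41A46, 30C62, 65F10

## 1. Introduction

The decay of the singular values of an inverse problem determines how many features of the unknown can be recovered from noisy data. It also affects the work needed to compute them. In this paper we determine the decay rate for the problem

$$\min_{v\in L^2(D),\,u\in H^1(\Omega)}\Big\{\tfrac12\|u-d\|^2_{L^2(\partial\Omega)}+\tfrac12\alpha\|v\|^2_{L^2(D)}\Big\}\tag{1.1}$$

subject to

$$-\nabla\cdot(\gamma\nabla u)+qu=-1_Dv\ \text{ in }\Omega\subset\mathbb R^2,\qquad \gamma\nabla u\cdot\vec n=0\ \text{ on }\partial\Omega.\tag{1.2}$$

Nielsen and Mardal [17] showed that the minimal residual (MINRES) method solves severely ill posed Karush–Kuhn–Tucker (KKT) systems in $O([\ln(\alpha^{-1})]^2)$ iterations. They assume that the small eigenvalues of the unregularized system decay geometrically, and they support this numerically for two instances of (1.1)–(1.2). They also observe that a variable conductivity has little effect on these eigenvalues, and they expect the decay to survive discretization with mesh independent constants.

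Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $F:v\mapsto u|_{\partial\Omega}$, let $\sigma_n^h$ be their finite element counterparts, and set

$$\operatorname{cap}=\inf\Big\{\int_\Omega\frac{\gamma\nabla\varphi\cdot\nabla\varphi}{\sqrt{\det\gamma}}\,dx:\ \varphi\in H^1_0(\Omega),\ \varphi=1\text{ on }D\Big\}.\tag{1.3}$$

Under the assumptions of section 2, we prove the following.

(a) For bounded measurable coefficients,
$$\lim_{n\to\infty}\sigma_n^{1/n}=e^{-\pi/\operatorname{cap}}.$$
A scalar $\gamma$ cancels in (1.3), so in that case the rate depends only on the geometry.

(b) For Lipschitz $\gamma$ and linear elements on quasi-uniform meshes, $(\sigma_n^h)^{1/n}$ has the same limit, uniformly for $n\le h^{-\theta}$, whenever $\theta<1$.

(c) In the settings of (a) and (b), these laws give the number of isolated eigenvalues of the KKT system to leading order.

Statement (b) does not follow from the usual error estimates. An operator error of order $h^2$ controls only $O(\ln(h^{-1}))$ singular values, whereas (b) reaches values of size $\exp(-ch^{-\theta})$.

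For holomorphic functions, the relation between widths and capacity answers a classical question of Kolmogorov. See Widom [19], Fisher and Micchelli [9], and the history in [5]. For equations with measurable coefficients in $\mathbb R^m$, upper bounds with exponent essentially $n^{1/(m+1)}$ were obtained in [4, 6], and related instability estimates in [13]. Ma [15] reached the exponent $n^{1/m}$, also for finite elements. The strongest bound known to us is due to Hauck, Ma, and Peterseim [12], who prove

$$d_n\le\exp\big(-c\sqrt{\gamma_{\min}/\gamma_{\max}}\;n^{1/(m-1)}\big)$$

for the widths $d_n$ of local solution spaces. In the plane, (a) supplies a matching lower bound and the exact constant, and it shows that scalar contrast disappears in the limit. Unlike the bound in [12], our result is asymptotic, and its remainder depends on the coefficients. We know of no earlier result of type (b).

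The proof of (a) combines rational interpolation, in the tradition of [9, 19], with the representation theorem of Bers and Nirenberg [7]. The disappearance of a scalar coefficient has a precedent in the asymptotics of the special solutions of Astala and Päivärinta [2]. For (b) we rewrite the finite element equations exactly as a slightly nonlocal Cauchy–Riemann system. We then show that its solutions keep the shape of a prescribed rational function. The localization used here is in the spirit of Målqvist and Peterseim [16].

Section 2 lists the assumptions, and section 3 relates the KKT spectrum to the singular values. Sections 4 and 5 prove (a) and (b). Section 6 treats (c) and MINRES.

## 2. Assumptions

We always assume that

- $(\mathcal A1)$ $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain and $D\Subset\Omega$ is a nonempty Lipschitz open set;
- $(\mathcal A2)$ $\gamma$ is a bounded measurable, symmetric, uniformly positive definite matrix field, and $q\in L^\infty(\Omega)$ satisfies $q\ge q_0>0$.

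Statements about finite elements also require that

- $(\mathcal A3)$ $\Omega$ is a polygon and $V_h$ is the space of continuous piecewise linear functions on a triangulation of size $h$, with fixed constants of shape regularity and quasi-uniformity.

The last assumption is used only where it is mentioned:

- $(\mathcal A4)$ $\gamma$ is Lipschitz continuous.

The constants $c,C>0$ may depend on the data and on auxiliary parameters that have been fixed. They never depend on $\alpha$, $h$, $n$, or the degree $k$ introduced below.

Write $E(u,\psi)=\int_\Omega\gamma\nabla u\cdot\nabla\psi+qu\psi$. Then $F^*j=-u|_D$, where

$$E(u,\psi)=\int_{\partial\Omega}j\psi\qquad\text{for all }\psi\in H^1(\Omega).\tag{2.1}$$

The discrete map $F_h$ uses the state space $V_h$ and the control space $V_h|_D\subset L^2(D)$. Its adjoint is given by (2.1) with $V_h$ in place of $H^1(\Omega)$. We estimate singular values by applying the min-max principle to these adjoints.

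*Remark.* In [17] the control is normed in $L^2(\Omega)$. This does not change the nonzero $\sigma_n$. If $D$ is a union of triangles, it changes the $\sigma_n^h$ by uniformly bounded factors, because extension by zero nodal values is $L^2$-stable.

## 3. Optimality system

Let $A$, $B$, and $T$ represent the form $E$, the source term, and the trace, using the $H^1$ inner product on the state space. The KKT operator, continuous or discrete, is

$$\mathcal A_\alpha=\begin{bmatrix}\alpha I&0&B^*\\0&T^*T&A^*\\B&A&0\end{bmatrix},\qquad F=-TA^{-1}B .$$

**Lemma 3.1.** *There are constants $0<a<1<b$ and $C_1\ge1$, independent of $h$, such that for $0\le\alpha<a/2$*

$$\operatorname{sp}(\mathcal A_\alpha)\subset[-b,-a]\cup[\alpha/C_1,b].$$

*For $\alpha<\lambda<a$, the spectrum in $(\lambda,a]$ consists of $p(\lambda)-p(a)$ eigenvalues, counted with multiplicity, where*

$$\#\{n:\sigma_n^2>C_1\lambda-\alpha\}\le p(\lambda)\le\#\{n:\sigma_n^2>\lambda-\alpha\}\qquad(\alpha<\lambda\le a).\tag{3.1}$$

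*Proof.* Let $\mathcal K$ be the lower right $2\times2$ block and let $\mathcal Bv=(0,Bv)$. Both $\mathcal K$ and $\mathcal K^{-1}$ are uniformly bounded. Choose $a\le1/(2\|\mathcal K^{-1}\|)$. Since $\mathcal B^*\mathcal K^{-1}\mathcal B=-F^*F$, the Schur complement of $\mathcal A_\alpha-\lambda$ for $|\lambda|\le a$ is

$$\mathcal S(\lambda)=\alpha+F^*F-\lambda M(\lambda),\qquad M(\lambda)=I+\mathcal B^*\mathcal K^{-1}(\mathcal K-\lambda)^{-1}\mathcal B .$$

Here $I\le M(\lambda)\le C_1I$, so $\mathcal S(\lambda)$ is positive definite for $-a\le\lambda<\alpha/C_1$.

For $\lambda>\alpha$, the essential spectrum of $\mathcal S(\lambda)$ is negative, and its number $p(\lambda)$ of positive eigenvalues satisfies (3.1). Finally,
$$\mathcal S'(\lambda)=-I-\mathcal B^*(\mathcal K-\lambda)^{-2}\mathcal B\le-I.$$
Hence each eigenvalue of $\mathcal S(\lambda)$ crosses zero at most once, and the crossings are the eigenvalues of $\mathcal A_\alpha$. ∎

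In infinite dimensions $\mathcal A_0$ is not compact, since $A$ is invertible. We therefore read the decay assumption $\mathcal A6$ of [17] as a statement about the eigenvalues in $(0,a]$.

## 4. Singular values

**Theorem 4.1.** *Under $\mathcal A1$–$\mathcal A2$,*

$$\lim_{n\to\infty}\frac1n\ln\frac1{\sigma_n}=\frac{\pi}{\operatorname{cap}}.\tag{4.1}$$

*The same limit holds for the Kolmogorov widths in $L^2(D)$ of the $H^1(\Omega)$ unit ball of solutions of $-\nabla\cdot(\gamma\nabla u)+qu=0$.*

### 4.1. Reduction to a scalar conductivity

Extend the coefficients to the plane so that $\gamma=I$ outside a large disc, preserving $\mathcal A4$ if it holds. Let $\rho$ solve the homogeneous equation in a disc containing $\overline\Omega$, with boundary value $1$. Then $\rho$ is continuous and positive. The substitution $u=\rho X$ turns the homogeneous equation into

$$\nabla\cdot(\gamma_0\nabla X)=0,\qquad\gamma_0=\rho^2\gamma .$$

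There is a quasiconformal homeomorphism $z=\Psi(x)$ of the plane that transforms $\gamma/\sqrt{\det\gamma}$ into the identity [1, 3]. It is bi-Lipschitz under $\mathcal A4$. In the variable $z$, the equation has the scalar coefficient $\kappa=\sqrt{\det\gamma_0}\circ\Psi^{-1}$, and (1.3) is the classical condenser capacity. We use the same names for sets and functions in both variables. Lebesgue and Sobolev norms of solutions refer to $x$.

We call $(X,Y)$ a *conjugate pair* if both functions are real, locally $H^1$, and $\nabla Y=(\kappa\nabla X)^\perp$. Here $\perp$ is counterclockwise rotation by a right angle. Then $X$ and $Y$ solve conductivity equations with coefficients $\kappa$ and $1/\kappa$. In particular, both satisfy Caccioppoli's inequality and the local $L^2$–$L^\infty$ estimate.

### 4.2. Rational functions

Fix $\varepsilon\in(0,1/8)$. In the $z$-plane, choose a compact set $K\subset D$ and a bounded open set $\Omega'\supset\overline\Omega$, both with smooth boundary. Let $\varphi$ equal $1$ on $K$, vanish outside $\Omega'$, and be harmonic in between. Put $\tau=2\pi/\int|\nabla\varphi|^2$. We can arrange that

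$$\varphi>1-\varepsilon\text{ on }\overline D,\qquad\varphi<\varepsilon\text{ on }\partial\Omega,\qquad \frac{2\pi}{\operatorname{cap}}\le\tau\le\frac{2\pi}{(1-2\varepsilon)^2\operatorname{cap}}.\tag{4.2}$$

Indeed, exhaust each of the finitely many components of $D$ and of $\mathbb C\setminus\overline\Omega$ by connected sets. Beurling's harmonic measure estimate then gives the first two conditions. For the third, every competitor in (1.3) is admissible for $(K,\Omega')$, while the truncation of $(\varphi-\varepsilon)/(1-2\varepsilon)$ to $[0,1]$ is admissible in (1.3).

Let $S=\{z\in\overline\Omega:\varphi(z)\ge\varepsilon\}$, and fix open sets with

$$K\subset D_0\Subset D_1\Subset D,\qquad S\subset\Omega_0\Subset\Omega\Subset\Omega_1\Subset\Omega'.$$

We take $D_0$ smooth in the variable $x$, and $\Omega_1$ close to $\Omega$. Redefine $\kappa$ outside $\Omega_1$ so that $\kappa-1$ has compact support in $\Omega'$, keeping it Lipschitz under $\mathcal A4$.

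We have $-\Delta\varphi=(2\pi/\tau)(\mu_0-\mu_1)$, where $\mu_0$ and $\mu_1$ are probability measures with bounded densities on $\partial K$ and $\partial\Omega'$. For each $k$, take quantiles $\xi_1,\dots,\xi_k$ of $\mu_0$ and $\eta_1,\dots,\eta_k$ of $\mu_1$ along these curves. The points are $c/k$-separated, and their normalized counting measures converge to $\mu_0$ and $\mu_1$. Set

$$P(z)=\prod_{l=1}^k\frac{z-\xi_l}{z-\eta_l},\qquad R_i(z)=\frac{P(z)}{(z-\xi_i)P'(\xi_i)}.$$

The logarithmic potential $\int\ln|z-y|\,d(\mu_0-\mu_1)(y)$ equals $-\tau\varphi(z)$. Hence, locally uniformly off $\partial K\cup\partial\Omega'$ and uniformly in $i$,

$$k^{-1}\ln|P|\to-\tau\varphi,\qquad k^{-1}\ln|R_i|\to\tau(1-\varphi).\tag{4.3}$$

The second limit uses $k^{-1}\ln|P'(\xi_i)|\to-\tau$. This holds because, by separation, the zeros within distance $t$ of $\xi_i$ contribute $O(t\ln(1/t))$.

### 4.3. Factorization

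The next lemma explains why $\kappa$ does not affect the rate.

**Lemma 4.2.** *For each $\delta>0$ there are a constant $C_\delta$ and a smooth positive function $\kappa_\delta$, equal to $1$ outside a compact subset of $\Omega'$, with the following property. For every conjugate pair on any open set,*

$$f:=\kappa_\delta^{1/2}X+\mathrm i\kappa_\delta^{-1/2}Y=e^s\,H\circ\Phi.\tag{4.4}$$

*Here $|s|\le C_\delta$, $H$ is holomorphic, and $\Phi$ is a homeomorphism of $\mathbb C$ with $|\Phi(z)-z|\le\delta$. Both $s$ and $\Phi$ are holomorphic outside a compact subset of $\Omega'$.*

*Proof.* Let $\kappa_\delta$ be a mollification of $\kappa$. From $\bar\partial Y=\mathrm i\kappa\bar\partial X$ we get

$$\begin{aligned}\bar\partial f&=\kappa_\delta^{-1/2}(\kappa_\delta-\kappa)\bar\partial X+\tfrac12(\bar\partial\ln\kappa_\delta)\bar f,\\ \partial f&=\kappa_\delta^{-1/2}(\kappa_\delta+\kappa)\partial X+\tfrac12(\partial\ln\kappa_\delta)\bar f .\end{aligned}$$

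Since $|\partial X|=|\bar\partial X|$, we can write $\bar\partial f=\mu\,\partial f+\beta f$ with

$$|\mu|\le\frac{|\kappa_\delta-\kappa|}{\kappa_\delta+\kappa}\le\mu_*<1,\qquad|\beta|\le C_\delta .$$

Extend $\mu$ and $\beta$ by zero. They have compact support in $\Omega'$.

Let $\mathsf C$ and $\mathsf B$ be the Cauchy and Beurling transforms. For some $p>2$ depending only on $\mu_*$, the operator $I-\mu\mathsf B$ has a uniformly bounded inverse on $L^p$. Moreover, $\mathsf C:L^p(\Omega')\to L^\infty(\mathbb C)$ is bounded [1, Chapters 4–5]. Put

$$s=\mathsf C(I-\mu\mathsf B)^{-1}\beta,\qquad\Phi=z+\mathsf C(I-\mu\mathsf B)^{-1}\mu .$$

Then $\Phi$ is the principal homeomorphic solution of $\bar\partial\Phi=\mu\,\partial\Phi$, and $e^{-s}f$ solves the same equation. Stoilow's factorization theorem gives (4.4). Finally,
$$\|\Phi-z\|_\infty\le C\|\mu\|_{L^p}\le C\|\kappa_\delta-\kappa\|_{L^p},$$
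which is at most $\delta$ for a sufficiently fine mollification. ∎

Although $\Phi$ depends on the pair, the bounds do not. Define

$$P_\Phi(z)=\prod_{l=1}^k\frac{\Phi(z)-\Phi(\xi_l)}{\Phi(z)-\Phi(\eta_l)}.$$

By (4.3), we can fix $\delta$ so that, for all large $k$ and all such $\Phi$,

$$\big|k^{-1}\ln|P_\Phi|+\tau\varphi\big|\le\varepsilon\tau\quad\text{on }\partial D_0\cup\partial D\cup\partial\Omega_0\cup\partial\Omega_1.\tag{4.5}$$

### 4.4. Upper and lower bounds

**Lemma 4.3.** *For large $k$, the solutions of the homogeneous equation in $\Omega$ have the following properties.*

(i) *On a subspace of codimension at most $2k+C$ of the solutions in $L^2(\Omega)$,*
$$\|u\|_{L^2(D)}\le Ce^{-k\tau(1-4\varepsilon)}\|u\|_{L^2(\Omega)}.$$

(ii) *On a subspace of dimension at least $2k-C$,*
$$\|u\|_{H^1(\Omega)}\le Ce^{k\tau(1+2\varepsilon)}\|u\|_{L^2(D)}.$$

*Proof.* (i) A fixed number of linear conditions ensures that $X=u/\rho$ has a single-valued conjugate. Normalize it by $Y(\xi_1)=0$. Then $|f|\le C\|u\|_{L^2(\Omega)}$ on $\overline{\Omega_0}$.

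Impose also $f(\xi_l)=0$ for all $l$. Now $e^{-s}f/P_\Phi$ is a holomorphic function of $\Phi$, so it obeys the maximum principle. By (4.2) and (4.5), $|P_\Phi|\ge e^{-2\varepsilon\tau k}$ on $\partial\Omega_0$. Likewise $|P_\Phi|\le e^{-k\tau(1-2\varepsilon)}$ on $\partial D$, and hence in $D$. This proves (i).

(ii) Let $\mathcal Y_k$ be the space of conjugate pairs on $\mathbb C\setminus\{\eta_l\}$ for which $X+\mathrm iY$ has at most simple poles at the $\eta_l$ and vanishes at infinity.

The residues can be prescribed freely. To see this, cut off $\operatorname{Re}(\zeta/(z-\eta_l))$ near $\eta_l$. The resulting smooth source has mean zero, so it can be removed by a finite energy solution in the plane. The conjugate of the sum has no periods, and both functions have limits at infinity, which we subtract. Thus $\dim_{\mathbb R}\mathcal Y_k\ge2k$.

For a pair in $\mathcal Y_k$, the quotient $e^{-s}f/P_\Phi$ is a holomorphic function of $\Phi$ away from the $\xi_l$, and it vanishes at infinity. If $f(\xi_l)=0$ for all $l$, the quotient is therefore zero. It follows that

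$$\mathcal Y_k\ni(X,Y)\mapsto\big(X(\xi_l),Y(\xi_l)\big)_{l\le k}\in\mathbb R^{2k}\quad\text{is bijective}.\tag{4.6}$$

Apply the maximum principle to the quotient outside $D_0$, and then to $e^{-s}f$ in $\Omega_1$. With (4.5) this gives

$$\sup_{\Omega_1}|f|\le Ce^{k\tau(1+2\varepsilon)}\sup_{D_0}|f|.$$

Require $Y$ to vanish at one fixed point in each component of $D$. For $u=\rho X$, interior estimates then give $\sup_{D_0}|f|\le C\|u\|_{L^2(D)}$ and $\|u\|_{H^1(\Omega)}\le C\sup_{\Omega_1}|f|$. By (4.6), the map from these pairs to $u$ is injective. This proves (ii). ∎

### 4.5. The observation norm

For measurable $\gamma$, the solutions in (ii) need not have Neumann data in $L^2(\partial\Omega)$. We avoid this difficulty by interpolating determinants.

*Proof of Theorem 4.1.* Let $F_t$ denote $F$ as a map into $H^t(\partial\Omega)$. By Gröger's theorem [10], the Neumann problem with a source in $L^2(\Omega)$ is boundedly solvable in $W^{1,p}(\Omega)$ for some $p>2$. Its solutions therefore have traces in $H^{t_1}(\partial\Omega)$ for some $t_1\in(1/2,1)$.

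By duality, (2.1) extends to a bounded map from $H^{-t_1}(\partial\Omega)$ into the solutions in $L^2(\Omega)$. Apply Lemma 4.3(i) with $n=2k+O(1)$ and let $\varepsilon\to0$. We obtain

$$\liminf_{n\to\infty}n^{-1}\ln\big(1/\sigma_n(F_t)\big)\ge\pi/\operatorname{cap}\qquad(0\le t\le t_1).\tag{4.7}$$

Problem (2.1) is an isomorphism from $H^{-1/2}(\partial\Omega)$ onto the solutions in $H^1(\Omega)$. Lemma 4.3(ii) and (4.7) thus prove (4.1) for $F_{1/2}$, which is the statement about widths.

Put $\Sigma_n(t)=\sum_{l\le n}\ln(1/\sigma_l(F_t))$ and $\lambda=1/(2t_1)$. Consider the quadratic forms $Q_t(v)=\|F_tv\|^2$ on the span of the first $n$ right singular vectors of $F_{1/2}$. They satisfy $Q_{1/2}(v)\le CQ_0(v)^{1-\lambda}Q_{t_1}(v)^\lambda$. In a basis that diagonalizes both $Q_0$ and $Q_{t_1}$, Hadamard's inequality gives

$$\det Q_{1/2}\le C^n(\det Q_0)^{1-\lambda}(\det Q_{t_1})^{\lambda}.$$

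This inequality is independent of the basis. In an orthonormal basis, $\det Q_t\le e^{-2\Sigma_n(t)}$, with equality for $t=1/2$. Hence

$$(1-\lambda)\Sigma_n(0)+\lambda\Sigma_n(t_1)\le\Sigma_n(1/2)+Cn=\frac{\pi n^2}{2\operatorname{cap}}+o(n^2).$$

Together with (4.7), this gives $\Sigma_n(0)\sim\pi n^2/(2\operatorname{cap})$. For $m=\lceil(1+\varepsilon)n\rceil$, monotonicity gives $(m-n)\ln(1/\sigma_n)\le\Sigma_m(0)-\Sigma_n(0)$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## 5. Finite element discretization

**Theorem 5.1.** *Assume $\mathcal A1$–$\mathcal A3$.*

(i) *For all $n$ and $h$, $\sigma_n^h\le Ce^{-cn}$.*

(ii) *If $\mathcal A4$ also holds and $0<\theta<1$, then*

$$\lim_{n\to\infty}\ \sup_{h\le n^{-1/\theta}}\Big|\frac1n\ln\frac1{\sigma_n^h}-\frac\pi{\operatorname{cap}}\Big|=0,$$

*where the supremum runs over all meshes allowed by $\mathcal A3$.*

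The rank of $F_h$ is at most the number of boundary nodes, which is $O(h^{-1})$. So (ii) fails for every $\theta>1$.

Part (i) is a discrete version of the determinant argument of [12, 14] and is proved in Appendix A. The rest of this section proves (ii). We may assume that $1/\theta=1+4\vartheta$ with $0<\vartheta\le1/4$. We keep the notation of section 4 and take

$$k=n/2+O(1),\qquad r=k^{-1-\vartheta},\qquad\text{so that}\qquad h/r+h|\ln h|^{1/2}\le Ck^{-3\vartheta}.\tag{5.1}$$

Thus $r$ is much larger than the mesh size and much smaller than the spacing of the $\xi_l$.

### 5.1. Removing the reaction term

Under $\mathcal A4$, we have $\rho\in H^2(\Omega)\cap C^1(\overline\Omega)$. Let $\rho_h$ be its $E$-orthogonal projection onto $V_h$. The $O(h)$ energy error bound and the discrete Sobolev inequality [8] give $\|\rho-\rho_h\|_\infty\le Ch|\ln h|^{1/2}$. In particular, $\rho_h\ge c$.

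Let $I_h$ be nodal interpolation and let $(E_{lm})$ be the matrix of $E$. For $X_h,\psi\in V_h$, with subscripts denoting nodal values,

$$\begin{aligned}E\big(I_h(\rho_hX_h),I_h(\rho_h\psi)\big)={}&-\sum_{l<m}E_{lm}\rho_{h,l}\rho_{h,m}(X_{h,l}-X_{h,m})(\psi_l-\psi_m)\\&+\int_{\partial\Omega}(\gamma\nabla\rho\cdot\vec n)\,I_h(\rho_hX_h\psi).\end{aligned}$$

Splitting the sum into element contributions shows that it equals $\int_\Omega\gamma_h\nabla X_h\cdot\nabla\psi$. Here $\gamma_h$ is symmetric and piecewise constant, and

$$\|\gamma_h-\gamma_0\|_\infty\le Ch|\ln h|^{1/2}.$$

The boundary term is at most $C\|X_h\|_{L^2(\partial\Omega)}\|\psi\|_{L^2(\partial\Omega)}$. Hence the discrete solutions $u_h=I_h(\rho_hX_h)$ of (2.1) correspond linearly to the solutions of

$$\int_\Omega\gamma_h\nabla X_h\cdot\nabla\psi=\int_{\partial\Omega}j'\psi\qquad\text{for all }\psi\in V_h.\tag{5.2}$$

In either direction, the new datum is bounded in $L^2(\partial\Omega)$ by $C$ times the sum of the norms of the old datum and of $X_h|_{\partial\Omega}$. The $L^2$ norms of $u_h$ and $X_h$ are equivalent on every triangle and every edge.

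### 5.2. An exact modified equation

We work in the variable $x$. Choose discs $B_\nu\subset\Omega$ of radius $r$, at distance at least $r$ from each other, from $\partial\Omega$, and from the $\xi_l$, so that every point of $\Omega$ is within $Cr$ of a disc. We use three associated objects:

- Averages $\ell_\nu(\psi)=\int m_\nu\psi$, where $m_\nu\in C_c^\infty(B_\nu)$ has integral one and $0\le m_\nu\le Cr^{-2}$.
- A nonnegative partition of unity $\chi_\nu\in V_h$ with $\chi_\nu=1$ on $B_\nu$, $|\nabla\chi_\nu|\le C/r$, and supports of diameter at most $Cr$.
- Whenever the supports of $\chi_\nu$ and $\chi_\mu$ meet, a smooth field $e_{\nu\mu}$ with $\nabla\cdot e_{\nu\mu}=m_\mu-m_\nu$ and $|e_{\nu\mu}|\le C/r$. It is obtained by transporting one bump to the other along a tube of length at most $Cr$, at distance at least $cr$ from $\partial\Omega$ and the $\xi_l$.

Define the penalized forms

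$$\widehat E_0(X,\psi)=\int_\Omega\gamma_0\nabla X\cdot\nabla\psi+\sum_\nu\ell_\nu(X)\ell_\nu(\psi),$$

and likewise $\widehat E_h$ with $\gamma_h$ in place of $\gamma_0$. For $X\in H^1(\Omega)$, let $\Pi X\in V_h$ solve $\widehat E_h(\Pi X,\psi)=\widehat E_0(X,\psi)$ for all $\psi\in V_h$. Define the finite rank operator

$$G[X]=\sum_{\nu,\mu}\Big(\int_\Omega\chi_\mu\,(\gamma_0\nabla X-\gamma_h\nabla\Pi X)\cdot\nabla\chi_\nu\Big)e_{\nu\mu}.\tag{5.3}$$

**Lemma 5.2.** *The map $X\mapsto X_h=\Pi X$ is a bijection from the solutions of*

$$\int_\Omega(\gamma_0\nabla X-G[X])\cdot\nabla\psi=\int_{\partial\Omega}j'\psi\qquad\text{for all }\psi\in H^1(\Omega)\tag{5.4}$$

*onto the solutions of (5.2). Its inverse is given by*

$$\widehat E_0(X,\psi)=\int_{\partial\Omega}j'\psi+\sum_\nu\ell_\nu(X_h)\ell_\nu(\psi)\qquad\text{for all }\psi\in H^1(\Omega).\tag{5.5}$$

*Proof.* Given $\psi\in H^1(\Omega)$, put $\tilde\psi=\sum_\nu\ell_\nu(\psi)\chi_\nu\in V_h$. Then $\ell_\nu(\tilde\psi)=\ell_\nu(\psi)$ and
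$$\nabla\tilde\psi=\sum_{\nu,\mu}\big(\ell_\nu(\psi)-\ell_\mu(\psi)\big)\chi_\mu\nabla\chi_\nu.$$
Testing the definition of $\Pi$ with $\tilde\psi$ gives

$$\int_\Omega G[X]\cdot\nabla\psi=-\sum_\nu\ell_\nu(X-\Pi X)\ell_\nu(\psi).\tag{5.6}$$

Thus (5.4) is (5.5) with $X_h=\Pi X$, and restricting it to $V_h$ gives (5.2). Conversely, (5.2) and (5.5) imply $\widehat E_h(X_h,\psi)=\widehat E_0(X,\psi)$ on $V_h$, that is, $X_h=\Pi X$. ∎

The discretization error is now a flux that vanishes near the $\xi_l$. It is also small and nearly local. To state this, let

$$\|X\|_\omega^2=\int_\Omega\omega^2(|\nabla X|^2+r^{-2}X^2),\qquad\omega_x(y)=e^{-c_0|x-y|/r},$$

where $c_0$ is a small constant. The next lemma is proved in Appendix B.

**Lemma 5.3.** *Let $X\in H^1(\Omega)$ and let $k$ be large.*

(i) $\|\Pi X\|_{H^1(\Omega)}+\|G[X]\|_\infty\le k^C\|X\|_{H^1(\Omega)}$.

(ii) *Suppose that $X$ extends to a solution of $\nabla\cdot(\gamma_0\nabla X-tG[X])=0$ in $\Omega_1$, where $0\le t\le1$. Then $\|X\|_{H^2(\Omega)}\le k^C\sup_{\Omega_1}|X|$, and for $x\in\overline\Omega$,*

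$$r|G[X](x)|+\|X-\Pi X\|_{\omega_x}\le Ck^{-3\vartheta}\sup_{y\in\Omega_1}e^{-c|x-y|/r}|X(y)|.\tag{5.7}$$

(iii) *If this equation holds only in $\Omega$, then (5.7) holds for $x\in S$, with the supremum taken over $\Omega_0$ and with $e^{-c/r}\|X\|_{H^1(\Omega)}$ added on the right.*

(iv) *Suppose that (5.5) holds, and put $M=\|X_h\|_{L^2(\Omega)}+\|j'\|_{L^2(\partial\Omega)}$. Then $\|X\|_{H^1(\Omega)}\le k^CM$ and*

$$\|X\|_{H^1(D_0)}+\|G[X]\|_{L^\infty(D_0)}\le k^C\|X_h\|_{L^2(D_1)}+e^{-c/r}M .$$

We return to the variable $z$. Let $\widetilde G$ be the transformed flux, viewed as a complex function. For a solution as in (ii) or (iii), define $Y$ locally by $\nabla Y=(\kappa\nabla X-t\widetilde G)^\perp$. From now on put $f=\kappa^{1/2}X+\mathrm i\kappa^{-1/2}Y$. Then

$$\mathcal Df:=\bar\partial f-\tfrac12(\bar\partial\ln\kappa)\bar f=\tfrac t2\kappa^{-1/2}\widetilde G.\tag{5.8}$$

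The right-hand side is supported in $Z=\{z\in\overline\Omega:\min_l|z-\xi_l|\ge cr\}$.

### 5.3. Persistence of the rational profile

The perturbation in (5.8) need not be small enough for a Neumann series. We absorb it into an exponential factor instead.

**Lemma 5.4.** *Let $f_t$, $0\le t\le t_0$, be continuous, locally $H^1$ functions on $\mathbb C\setminus\{\eta_l\}$, with at most simple poles at the $\eta_l$ and with $f_t(\infty)=0$. Suppose that $|f_t(\xi_i)|=1$ and $f_t(\xi_l)=0$ for $l\ne i$. Let $g_t=\mathcal Df_t$ be bounded and supported in $Z$, and let $(f_t,g_t)$ depend continuously on $t$ in $L^\infty(\Omega_1)$. Assume that, for $z\in Z$,*

$$|g_t(z)|\le Ck^{1-2\vartheta}\sup_{y\in\Omega_1}e^{-c|z-y|/r}|f_t(y)|+e^{-\varepsilon\tau k}|R_i(z)|.\tag{5.9}$$

*If $k$ is large and*

$$|g_t|\le k^{1-\vartheta}|f_t|\tag{5.10}$$

*holds for $t=0$, then it holds for all $t$, and $|f_t|\le\exp(Ck^{1-\vartheta})|R_i|$.*

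*Proof.* The set of $t$ satisfying (5.10) is closed. For such a $t$ we have $\bar\partial f_t=\beta f_t$, where $|\beta|\le Ck^{1-\vartheta}$ and $\beta$ has compact support in $\Omega'$. Put $s=\mathsf C\beta$. Then $e^{-s}f_t$ is rational, with at most simple poles at the $k$ points $\eta_l$. It vanishes at infinity and at the $k-1$ points $\xi_l$, $l\ne i$. It is therefore a multiple of $R_i$, and

$$f_t=f_t(\xi_i)\,e^{s-s(\xi_i)}R_i,\qquad|s|\le Ck^{1-\vartheta}.\tag{5.11}$$

The Cauchy transform of a bounded, compactly supported function is log-Lipschitz. Since $k^{1-\vartheta}r\ln(1/r)\to0$, we get

$$|s(y)-s(z)|\le o(1)\,(1+|y-z|/r).$$

By separation, the sum of $|z-\xi_l|^{-1}$ over all but the nearest point is at most $Ck\ln k$. The poles are at a fixed distance from $\Omega_1$. Hence, for $z\in Z$ and $y\in\Omega_1$,

$$|R_i(y)|\le C(1+|y-z|/r)\,e^{Ck\ln k\,|y-z|}\,|R_i(z)|.$$

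As $rk\ln k\to0$, the supremum in (5.9) is at most $C|f_t(z)|$. By (5.11), the last term in (5.9) is at most $|f_t(z)|$. Therefore

$$|g_t|\le(Ck^{1-2\vartheta}+1)|f_t|\le\tfrac12k^{1-\vartheta}|f_t|.$$

Since $f_t$ has no zero on the compact set $Z$, (5.10) persists for nearby $t$. It therefore holds on all of $[0,t_0]$, and so does (5.11). ∎

### 5.4. Proof of Theorem 5.1(ii)

*Step 1: Interpolating solutions.* Fix $i$ and $\zeta\in\{1,\mathrm i\}$. We seek a solution $f_t$ of (5.8) in the plane, with at most simple poles at the $\eta_l$, such that $f_t(\infty)=0$ and $f_t(\xi_l)=\zeta\delta_{il}$.

If the flux is prescribed, there is exactly one such function: take a finite energy solution and correct it by (4.6). By (5.3), our problem thus reduces to a finite linear system $(I-t\mathsf M)\mathbf x=t\mathbf x_0$ for the coefficients of the fields $e_{\nu\mu}$. Its solution is rational in $t$ and regular at $t=0$, where $g_0=0$.

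On every interval $[0,t_0]\subset[0,1]$ without a pole of this solution, (5.7) implies (5.9). Lemmas 5.4 and 5.3 then bound $f_t$ and $\mathbf x$ independently of $t_0$. Hence there is no pole in $[0,1]$.

Denote the solution for $t=1$ by $f^{i,\zeta}$. It satisfies (5.10). By (4.3) and the maximum principle for $R_i$,

$$\sup_{\Omega_1}|f^{i,\zeta}|\le e^{k\tau+o(k)}.\tag{5.12}$$

*Step 2: Lower bound for $\sigma_n^h$.* For $\mathbf y\in\mathbb C^k$, form the real linear combination $f$ of the $f^{i,\zeta}$ that has $f(\xi_l)=y_l$. The corresponding $X$ solves (5.4) with $j'=\gamma_0\nabla X\cdot\vec n$. Lemmas 5.2 and 5.3 and section 5.1 yield a discrete solution $u_h$ of (2.1), with datum $j$ depending linearly on $\mathbf y$, such that

$$\|j\|_{L^2(\partial\Omega)}+M\le e^{k\tau+o(k)}|\mathbf y| .$$

In each component of $D_0$ that contains some $\xi_l$, require one of the corresponding $y_l$ to vanish. The pair $(X,Y)$ is conjugate in the discs of radius $cr$ about the $\xi_l$. Local boundedness in these discs and Poincaré's inequality for $Y$ give

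$$|\mathbf y|\le k^C\big(\|X\|_{H^1(D_0)}+\|G[X]\|_{L^\infty(D_0)}\big).$$

By Lemma 5.3(iv), the right-hand side is at most $k^C\|u_h\|_{L^2(D)}+e^{-c/r+Ck}|\mathbf y|$. The last term can be absorbed, because $1/r=k^{1+\vartheta}$. Thus $\mathbf y\mapsto j$ is injective on a space of real dimension at least $2k-C$, and

$$\sigma^h_{2k-C}\ge e^{-k\tau-o(k)}.\tag{5.13}$$

*Step 3: Upper bound for $\sigma_n^h$.* Let $u_h$ be the discrete solution of (2.1) with $\|j\|_{L^2(\partial\Omega)}\le1$, and define $X$ by (5.5). Impose at most $2k+C$ linear conditions on $j$, so that $Y$ is single-valued in $\Omega$ and, with the normalization $Y(\xi_1)=0$, $f(\xi_l)=0$ for all $l$.

Fix a smooth cutoff $\chi$, compactly supported in $\Omega$ and equal to $1$ on $\Omega_0$. By Lemma 5.3 and interior estimates, $|f|+|\mathcal Df|\le k^C$ on its support. Put

$$L=e^{k\tau(1-3\varepsilon)},\qquad f_t=f^{1,1}+tL\chi f,\qquad0\le t\le1 .$$

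We check (5.9) with $i=1$.

- Let $z\in Z\cap S$. On $\Omega_0$, $f_t$ agrees with $f^{1,1}+tLf$, which comes from a solution of (5.4). Lemma 5.3(iii) gives the first term of (5.9), with a remainder $e^{-c/r+Ck}$. This remainder is smaller than the second term, since $|R_1|\ge e^{-Ck\ln k}$ on $Z$.
- Let $z\in Z\setminus S$. Apply (5.7) to $f^{1,1}$. Passing from $f^{1,1}$ to $f_t$ changes both sides of the resulting bound by at most $Lk^C$. By (4.3), $|R_1(z)|\ge e^{k\tau(1-\varepsilon)-o(k)}$, so this error is also covered by the second term.

Lemma 5.4 therefore applies. Subtracting the functions for $t=1$ and $t=0$ gives $L|\chi f|\le e^{o(k)}|R_1|$. By (4.2), (4.3), and the maximum principle, $|R_1|\le e^{\varepsilon\tau k+o(k)}$ on a fixed neighborhood of $\overline D$. On that neighborhood,
$$|X|\le e^{-k\tau(1-4\varepsilon)+o(k)}.$$
Lemma 5.3(iii) transfers this bound to the $L^2$ norm of $X_h=\Pi X$ on a smaller neighborhood, and hence to $\|u_h\|_{L^2(D)}$. Thus

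$$\sigma^h_{2k+C}\le e^{-k\tau(1-4\varepsilon)+o(k)}.\tag{5.14}$$

All remainders are uniform over the meshes satisfying (5.1). Combine (5.13) and (5.14) with (4.2), and let $\varepsilon\to0$. ∎

## 6. Eigenvalues and convergence analysis

Let $N(\alpha,h)$ be the number of eigenvalues of $\mathcal A_\alpha$ in $(2\alpha,a]$. These are the isolated eigenvalues of [17]. We write $h=0$ for the undiscretized problem.

**Theorem 6.1.** *Assume $\mathcal A1$–$\mathcal A2$, and also $\mathcal A3$ if $h>0$.*

(i) *The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathcal A_0$ in $(0,a]$ satisfy $\lambda_n\le Ce^{-cn}$, uniformly in $h$. For $h=0$, $\lambda_n^{1/n}\to e^{-2\pi/\operatorname{cap}}$.*

(ii) *For $h=0$,*

$$N(\alpha,h)=\Big(\frac{\operatorname{cap}}{2\pi}+o(1)\Big)\ln(\alpha^{-1})\qquad\text{as }\alpha\to0.\tag{6.1}$$

*Under $\mathcal A4$, for each $\theta\in(0,1)$, this also holds uniformly over the meshes with $\alpha\ge\exp(-h^{-\theta})$.*

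(iii) *For $0<\alpha<a/2$ and $0<\epsilon<1$, MINRES in exact arithmetic reduces the residual by the factor $\epsilon$ in at most $C\ln(\alpha^{-1})\ln((\alpha\epsilon)^{-1})$ iterations, uniformly in $h$.*

Before the proof, consider Examples 1 and 2 of [17]. There $\Omega=(0,1)^2$, $D=(1/4,3/4)^2$, and $\gamma$ is smooth and scalar. Both examples have the capacity of the same square frame, which is approximately $10.234$ [11]. Hence, in both cases,

$$-n^{-1}\ln\lambda_n\to\frac{2\pi}{\operatorname{cap}}\approx0.614,\qquad\frac{N(\alpha,0)}{\ln(\alpha^{-1})}\to\frac{\operatorname{cap}}{2\pi}\approx1.63 .$$

The insensitivity to $\gamma$ observed in [17] is thus exact at leading order. These limits do not predict the count at any particular moderate $\alpha$.

*Proof of Theorem 6.1.* By (3.1) and Theorems 4.1 and 5.1(i), $p(a)$ is bounded uniformly in $\alpha$ and $h$. For $\alpha=0$, Lemma 3.1 gives
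$$\sigma_{n+p(a)}^2/C_1\le\lambda_n\le\sigma^2_{n+p(a)},$$
which proves (i). Taking $\lambda=2\alpha$ gives

$$\#\{n:\sigma_n^2>2C_1\alpha\}-C\le N(\alpha,h)\le\#\{n:\sigma_n^2>\alpha\}.$$

Now (ii) follows from Theorem 4.1 and from Theorem 5.1(ii), applied with a slightly larger $\theta$.

For (iii) we use a polynomial of the type constructed in [17]:

$$\Big(1-\frac{\lambda}{2\alpha}\Big)^m\Big(1-\frac{\lambda^2}{b^2}\Big)^l\prod_{\lambda'\in\operatorname{sp}(\mathcal A_\alpha)\cap(2\alpha,a]}\Big(1-\frac\lambda{\lambda'}\Big).$$

It equals one at zero and vanishes at the isolated eigenvalues. On $[\alpha/C_1,2\alpha]$ its modulus is at most $(1-1/(2C_1))^m$. For $a\le|\lambda|\le b$ it is at most $(1+b/(2\alpha))^{N+m}(1-a^2/b^2)^l$. Take $m=\lceil2C_1\ln(\epsilon^{-1})\rceil$ and $l=\lceil C(N+m)\ln(\alpha^{-1})\rceil$. Since $N\le C\ln(\alpha^{-1})$, the claim follows. ∎

## 7. Conclusion

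For the planar problem (1.1)–(1.2), the degree of ill posedness is a conformal invariant, even when the coefficients are only measurable. It is unaffected by the reaction coefficient and by scalar factors in the conductivity. For Lipschitz conductivities, linear elements reproduce it far below the level of the discretization error. The decay assumed in [17], and its independence of the mesh, therefore hold for this class of problems.

We have not determined the exact discrete rate for discontinuous conductivities or for $n$ comparable to $h^{-1}$. The proofs of the exact rates rely on conjugate functions and are restricted to two dimensions.

## Appendix A. A bound for all meshes and indices

We prove Theorem 5.1(i). Let $m\le c/h$ be a positive integer, let $\delta=\operatorname{dist}(D,\partial\Omega)/m$, and put $Q_l=\{x:\operatorname{dist}(x,D)<l\delta\}$, with $Q_0=D$. Let $\mathcal H_l$ be the space of restrictions to $Q_l$ of discrete solutions of (2.1), with the energy norm on $Q_l$. Each restriction map $\mathcal H_l\to\mathcal H_{l-1}$ is a contraction.

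At least half of the layers $W=Q_l\setminus Q_{l-1}$ have area at most $C/m$. For such a layer, cover its middle half by at most $p=\lceil Cm\rceil$ squares of side $c\delta$ contained in $W$. Require $u_h$ to have mean zero on each square.

Test the equation with $I_h(\chi u_h)$, where $\chi$ falls from $1$ to $0$ across the middle third of $W$ and $|\nabla\chi|\le C/\delta$. Poincaré's inequality on the squares gives $E_{Q_{l-1}}(u_h,u_h)\le CE_W(u_h,u_h)$. Thus, on a subspace of codimension at most $p$, the restriction has norm at most $\varrho=\sqrt{C/(1+C)}<1$.

The product of the $2p$ largest singular values is submultiplicative under composition. For $\mathcal H_m\to\mathcal H_0$ this product is therefore at most $\varrho^{pm/2}$. Since $F_h^*$ factors through this map with uniformly bounded factors, $\sigma^h_{2p}\le C\varrho^{m/4}$.

This proves the claim for $n\le c/h$. Monotonicity extends it to $n\le C/h$ with a smaller rate, and beyond that range $\sigma_n^h=0$. ∎

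## Appendix B. Weighted estimates

We prove Lemma 5.3. Let $\ln\omega$ have Lipschitz constant at most $c_0/r$, and let $\omega_\nu$ be the value of $\omega$ at the center of $B_\nu$. Poincaré's inequality on patches of size $r$ gives

$$\|X\|_\omega^2\le C\int_\Omega\omega^2|\nabla X|^2+C\sum_\nu\omega_\nu^2\ell_\nu(X)^2 .$$

Test $\widehat E_0$ with $\omega^2X$, or test $\widehat E_h$ with $I_h(\omega^2X)$ if $X\in V_h$. The terms caused by the variation of $\omega$ are at most $Cc_0\|X\|_\omega^2$. For small $c_0$ we obtain, in $H^1(\Omega)$ and in $V_h$ respectively,

$$\|X\|_\omega\le C\sup_\psi\widehat E(X,\psi)/\|\psi\|_{1/\omega}.\tag{B.1}$$

Hence $\|\Pi X\|_\omega\le C\|X\|_\omega$. If $J_h$ is the Scott–Zhang interpolant [8], then (B.1), (5.1), and (5.3) also give

$$\|X-\Pi X\|_\omega\le C\|X-J_hX\|_\omega+Ck^{-3\vartheta}\|X\|_\omega,\tag{B.2}$$

$$r|G[X](x)|\le C\|X-\Pi X\|_{\omega_x}+Ck^{-3\vartheta}\|X\|_{\omega_x}.\tag{B.3}$$

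These bounds imply (i). For (iv), apply (B.1) to (5.5) with $\omega=1$ and with $\omega=\exp(-c_0\operatorname{dist}(\cdot,D_0)/r)$, and use (B.3).

For (ii), (5.6) shows that $\nabla\cdot G[X]=\sum_\nu\ell_\nu(X-\Pi X)m_\nu$. On concentric discs $U_r\subset U_{2r}$ with center in $\Omega$, interior $H^2$ regularity gives

$$r\|\nabla^2X\|_{L^2(U_r)}+\|\nabla X\|_{L^2(U_r)}\le C\sup_{U_{2r}}|X|+C\max_{B_\nu\cap U_{2r}\ne\emptyset}|\ell_\nu(X-\Pi X)|.\tag{B.4}$$

Square this inequality and sum it, with weights $\omega_x^2$, over a cover of bounded overlap. Since $\|X-J_hX\|_\omega\le Ch\|\omega\nabla^2X\|_{L^2(\Omega)}$, (B.2) yields

$$\|X-\Pi X\|_{\omega_x}\le Ck^{-3\vartheta}\Big(\sup_{\Omega_1}\omega_x^{1/2}|X|+\|X-\Pi X\|_{\omega_x}\Big).$$

The last term can be absorbed, and (B.3) and (B.4) then give (ii).

For (iii), use (B.4) only on discs contained in $\Omega_0$. On the remaining region $\omega_x\le e^{-c/r}$ for $x\in S$. There the $H^1$ stability of $J_h$ gives the stated remainder. ∎
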